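# Straight-Line Flows to an Unknown Gaussian: $d+1$ Samples Are Necessary and Sufficient

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study processes whose conditional velocity $v_t(x)=\mathbb E[\dot X_t\mid X_t=x]$ generates a straight-line flow, so that one Euler step samples the target exactly. Tsimpos, Sharp and Marzouk built such a process, with independent endpoints, for each Gaussian target. However, the covariance of its auxiliary noise is the matrix of the optimal transport map. We ask whether a single rule that sees only $k$ target samples can be straight for all Gaussian targets on $\mathbb R^d$.

First, we show that finitely many samples of $\mathcal N(0,\Sigma)$, with $\Sigma$ unknown, can be turned into an exact sample of $\mathcal N(0,f(\Sigma))$ in every dimension if and only if $f$ is operator monotone. The least number of samples is then $d$, unless $f$ is affine. Next, we construct a rule that uses $d+1$ samples and induces exactly the optimal transport flow for every Gaussian target. One more sample reproduces the law of the Tsimpos–Sharp–Marzouk process. Finally, $d$ samples cannot yield the optimal transport flow. They cannot yield any other straight flow either, provided path lengths and Lipschitz constants stay controlled as the covariance degenerates.

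## 1 Introduction

Flow matching and stochastic interpolants [1, 16, 17] start from a random path $X_\bullet$ that joins a source $P_0$ to a target $P_1$. One learns $v_t(x)=\mathbb E[\dot X_t\mid X_t=x]$ by regression and generates by solving

$$\partial_t\phi_t(x)=v_t(\phi_t(x)),\qquad \phi_0(x)=x. \tag{1}$$

These methods are practical because the path can be drawn from samples of $P_1$ alone. Generation is cheapest when $\phi_t(x)$ is affine in $t$, since one evaluation of the velocity then solves (1).

Tsimpos, Sharp and Marzouk [22] showed that such straight flows can arise from independent endpoints. For $P_0=\mathcal N(0,I)$ and $P_1=\mathcal N(m,\Sigma)$, their process is

$$X_t=(1-t)X_0+tX_1+\sqrt{2t(1-t)}\,Z,\qquad (X_0,X_1,Z)\sim P_0\otimes P_1\otimes\mathcal N(0,\Sigma^{1/2}). \tag{2}$$

They point out that it is circular to build a straight flow from a known transport map. A similar circularity remains in (2). The covariance of $Z$ is the matrix of the map $x\mapsto m+\Sigma^{1/2}x$ that the flow is meant to learn.

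The usual sample-based methods do not remove this difficulty. Rectification gives the optimal coupling for these endpoints, but only after a first flow has been learned and integrated [11]. Minibatch couplings [5, 20, 21] need no first flow, and their residual acceleration in the Gaussian case is studied in [18]. At a finite batch size they cannot be exactly straight even for two Gaussian targets (Remark 3.3). This leads to our question.

> *Can one rule, given only $k$ samples of the target, induce an exactly straight flow for every Gaussian target? If so, how small can $k$ be?*

Our **main contributions** are the following.

1. **Characterization of the noise that samples can produce.** The law $\mathcal N(0,f(\Sigma))$ can be sampled exactly from finitely many draws of $\mathcal N(0,\Sigma)$, in every dimension, precisely when $f$ is operator monotone. For non-affine $f$, the least number of draws is $d$.
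2. **Existence with $d+1$ samples.** One rule gives the optimal transport flow for all Gaussian targets, with $X_0$ independent of the data. With $d+2$ samples, the whole process (2) can be simulated exactly.
3. **Obstructions with $d$ samples.** Both counts are optimal. Under a mild uniformity condition, no rule with $d$ samples is straight for all Gaussian targets, whatever coupling, paths or nonlinear transport maps it uses.

The first result is a comparison of statistical experiments in Blackwell's sense [4], and a Gaussian analogue of a Bernoulli factory [13]. Earlier transformations of Gaussian samples with unknown covariance include approximate reductions [6], sample amplification [3] and data thinning [8]. Our main external tool is the existence theorem for non-central Wishart laws [7, 10, 15].

### 1.1 Preliminaries

Throughout, $P_0=\mathcal N(0,I_d)$ and all Gaussian targets are non-degenerate. Any other known non-degenerate Gaussian source reduces to this one by an affine change of variables. Appendix A collects notation and the results that we cite.

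**Definition 1.1.** A *$k$-sample interpolant* is a Markov kernel from $(\mathbb R^d)^k$ to $C([0,1);\mathbb R^d)$. Applied to an i.i.d. batch $Y_1,\dots,Y_k\sim P_1$, it produces a process $X_\bullet$. It is *straight for $P_1$* if:

1. $X_0\sim P_0$, the paths are almost surely locally absolutely continuous, and $\mathbb E\int_0^\tau|\dot X_t|\,dt<\infty$ for each $\tau<1$;
2. $v_t$ has a version that is Lipschitz in $x$, uniformly on each $[0,\tau]$;
3. the flow (1) is $\phi_t(x)=(1-t)x+tT(x)$ for a map $T$ with $T_\#P_0=P_1$.

By the representation formula for the continuity equation [2, Proposition 8.1.8], straightness gives

$$X_t\overset{d}{=}\phi_t(X_0)\ \text{ for all }t<1,\qquad v_t\circ\phi_t=T-\mathrm{id}\ \text{ for a.e. }t. \tag{3}$$

**Definition 1.2.** An interpolant is *universal* if it is straight for every $\mathcal N(m,\Sigma)$. We write $T_{m,\Sigma}$ for the corresponding map. A universal interpolant is *closed* if its paths extend to $[0,1]$ with finite expected length and $X_1=Y_1$. It is *tame* if there are constants $C,p$ such that, for all $m$ and $\Sigma$,

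$$\operatorname{Lip}(T_{m,\Sigma})+\mathbb E_{m,\Sigma}\int_0^{1/2}|\dot X_t|\,dt\le C(1+|m|+\|\Sigma\|)^p .$$

Tameness is a uniform version of the length and Lipschitz conditions of [22]. It forbids blow-up as an eigenvalue of $\Sigma$ tends to zero. We do not require $v$ to be bounded, since that already fails for (2).

## 2 Characterization of Gaussian factories

To simulate (2), one must produce $Z$ without knowing $\Sigma$. We solve this problem for a general function of the covariance. Proofs for this section are in Appendix B.

**Definition 2.1.** Let $f:(0,\infty)\to(0,\infty)$. A *$k$-sample factory for $f$ in dimension $d$* is a Markov kernel that sends $\mathcal N(0,\Sigma)^{\otimes k}$ to $\mathcal N(0,f(\Sigma))$ for every $d\times d$ matrix $\Sigma\succ0$.

Recall that $f$ is *operator monotone* if $0\prec\Sigma\preceq\Sigma'$ implies $f(\Sigma)\preceq f(\Sigma')$ in every dimension.

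**Theorem 2.2.** *A function $f:(0,\infty)\to(0,\infty)$ has a factory with finitely many samples in every dimension if and only if it is operator monotone. In that case $d$ samples suffice in dimension $d$. Fewer than $d$ do not suffice unless $f$ is affine.*

For example, $d$ samples give an exact draw from $\mathcal N(0,\Sigma^\alpha)$ for $0<\alpha<1$, or from $\mathcal N(0,\log(I+\Sigma))$. Existence follows from a stronger statement, which produces several independent outputs at once.

**Proposition 2.3.** *Let $\psi_1,\dots,\psi_r:(0,\infty)\to(0,\infty)$ be operator monotone, with $\prod_j\psi_j(s)=s$. There is a Markov kernel that, for every $d\times d$ matrix $S\succ0$, sends*

$$\mathcal N(0,S^{-1})^{\otimes d}\quad\text{to}\quad\bigotimes_{j=1}^r\mathcal N\big(0,\psi_j(S)^{-1}\big).$$

The proof shows that the desired output density, multiplied by $(\det S)^{-d/2}$, is the Laplace transform in $S$ of a positive measure. Löwner's representation reduces this to products of factors $\exp\operatorname{tr}[\Omega(S+\lambda I)^{-1}]$. For $d\ge2$, such a factor is not itself a Laplace transform, but it becomes one after multiplication by a negative power of a determinant. Treating the factors separately would therefore use up samples at every pole $-\lambda$, and the square root has a continuum of poles. We show that a single determinant can be moved from one pole to the next and so serves them all.

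**Example 2.4.** Let $d=1$ and $Y\sim\mathcal N(0,\sigma^2)$. Take an independent standard exponential variable $E$ and an independent uniform angle $\Theta$. The classical identity $\mathbb E e^{-x^2/(2Y^2)}=e^{-|x|/\sigma}$ shows that $(8Y^2E)^{1/2}$ is exponential with mean $2\sigma$. Hence the coordinates of $(8Y^2E)^{1/4}(\cos\Theta,\sin\Theta)$ are independent centered Gaussians of variance $\sigma$. This is the case $\psi_1=\psi_2=\sqrt s$.

## 3 Existence

We now construct universal interpolants. Proofs for this section are in Appendix C.

### 3.1 Independent endpoints from $d+2$ samples

**Theorem 3.1.** *There is a closed, tame, universal $(d+2)$-sample interpolant whose process has exactly the law (2) for every target $\mathcal N(m,\Sigma)$.*

One sample is the endpoint $X_1$. The other $d+1$ samples provide $d$ centered Gaussian vectors, which Theorem 2.2 turns into $Z$.

### 3.2 Straight flows from $d+1$ samples

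We can save a sample by not producing $X_1$ and $Z$ separately.

**Theorem 3.2.** *There is a tame, universal $(d+1)$-sample interpolant such that $X_0$ is independent of the batch and*

$$T_{m,\Sigma}(x)=m+\Sigma^{1/2}x\qquad\text{for all }m,\Sigma .$$

At each time we apply Proposition 2.3 with three factors. One output is a position, and the other two give an unbiased estimate of the velocity at that position. Uniqueness of Laplace transforms shows that the continuity equation holds conditionally on the batch. The superposition principle then joins the positions into paths.

**Remark 3.3.** The sample paths have to be curved. Suppose that $X_t=(1-t)X_0+tX_1$ is straight for a Gaussian target. Comparing coefficients of $t^2$ in $\mathbb E|X_t|^2=\mathbb E|\phi_t(X_0)|^2$ gives $\mathbb E|\dot X_t|^2=\mathbb E|v_t(X_t)|^2$. So the paths solve (1), and $X_1=T(X_0)$ almost surely, as in [22, Section 2.1]. Finite batches from two Gaussian targets have the same null sets, so the two targets would share the map $T$. Thus no minibatch coupling with affine paths is straight for two distinct Gaussian targets.

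## 4 Impossibility

We first treat the optimal transport flow, for which no uniformity is needed, and then arbitrary straight flows. Neither result assumes that $X_0$ is independent of the batch. Proofs for this section are in Appendix D.

### 4.1 The optimal transport flow

**Theorem 4.1.** *Consider a universal $k$-sample interpolant.*

1. *If $T_{m,\Sigma}(x)=m+\Sigma^{1/2}x$ for all $m,\Sigma$, then $k\ge d+1$.*
2. *If it is closed and its process always has the law (2), then $k\ge d+2$.*

In both cases the process supplies an unbiased estimator of $\operatorname{tr}\Sigma^{1/2}$. Expectations over small batches satisfy a determinantal differential equation, which this function violates.

### 4.2 Arbitrary straight flows

For $d\ge2$, a straight flow between Gaussians need not be optimal or linear. The preceding argument then no longer applies, but the threshold is the same.

**Theorem 4.2.** *No tame, universal $k$-sample interpolant exists for $k\le d$. Consequently, one exists if and only if $k\ge d+1$.*

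The geometric reason is that $d$ points lie in a hyperplane, so they show no thickness normal to it. The proof has four steps. First, we approximate $T_{m,\Sigma}$ by expectations of functions of the batch. Second, we write a Gaussian batch as a random hyperplane together with a reweighted Gaussian batch inside it. Third, the contribution of each hyperplane to the map must be tangent to that hyperplane. Fourth, for a target of thickness $\sigma$, the normal components of these contributions cancel to order $o(\sigma)$. A correct map needs a normal component of order $\sigma$.

## 5 Conclusion and discussion

Exact straightness for Gaussian targets does not require the covariance or a previously learned flow. It requires $d+1$ samples per path, the smallest batch whose empirical covariance is invertible. Such a batch estimates $\Sigma^{1/2}$ poorly. The flow is nevertheless exact, because the conditional velocity averages over batches.

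**Open questions.**

1. *Close the paths with $d+1$ samples.* The paths in Theorem 3.2 are defined on $[0,1)$, and we have not proved finite expected length up to $t=1$. The least batch size of a closed, tame, universal interpolant is thus either $d+1$ or $d+2$.
2. *Make the factories efficient.* For $d\ge2$, our kernels come from a disintegration. We give no bound on the cost of sampling them.
3. *Weaken the assumptions.* We do not know whether Theorem 4.2 holds without tameness, or what the threshold is when the source covariance is also unknown.

## References

[1] M. S. Albergo, N. M. Boffi, E. Vanden-Eijnden. Stochastic interpolants: a unifying framework for flows and diffusions. arXiv:2303.08797.

[2] L. Ambrosio, N. Gigli, G. Savaré. *Gradient Flows in Metric Spaces and in the Space of Probability Measures.* Birkhäuser, 2005.

[3] B. Axelrod, S. Garg, Y. Han, V. Sharan, G. Valiant. On the statistical complexity of sample amplification. *Ann. Statist.*, 2024.

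[4] D. Blackwell. Equivalent comparisons of experiments. *Ann. Math. Statist.* 24, 1953.

[5] S. Boïté, J. Delon, K. Nadjahi. Expected batch optimal transport plans and consequences for flow matching. arXiv:2605.12174.

[6] M. Brennan, G. Bresler. Reducibility and statistical-computational gaps from secret leakage. *COLT*, 2020.

[7] M.-F. Bru. Wishart processes. *J. Theoret. Probab.* 4, 1991.

[8] A. Dharamshi, A. Neufeld, L. L. Gao, J. Bien, D. Witten. Decomposing Gaussians with unknown covariance. arXiv:2409.11497.

[9] L. Gårding. Extension of a formula by Cayley to symmetric determinants. *Proc. Edinburgh Math. Soc.* 8, 1948.

[10] P. Graczyk, J. Małecki, E. Mayerhofer. A characterization of Wishart processes and Wishart distributions. *Stochastic Process. Appl.* 128, 2018. arXiv:1607.00206.

[11] J. Hertrich, A. Chambolle, J. Delon. On the relation between rectified flows and optimal transport. *NeurIPS*, 2025.

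[12] L. Hörmander. The boundary problems of physical geodesy. *Arch. Rational Mech. Anal.* 62, 1976.

[13] M. S. Keane, G. L. O'Brien. A Bernoulli factory. *ACM Trans. Model. Comput. Simul.* 4, 1994.

[14] F. Kubo, T. Ando. Means of positive linear operators. *Math. Ann.* 246, 1980.

[15] G. Letac, H. Massam. The Laplace transform $(\det s)^{-p/2}\exp\operatorname{tr}(s^{-1}w)$ and the existence of non-central Wishart distributions. *J. Multivariate Anal.* 163, 2018.

[16] Y. Lipman, R. T. Q. Chen, H. Ben-Hamu, M. Nickel, M. Le. Flow matching for generative modeling. *ICLR*, 2023.

[17] X. Liu, C. Gong, Q. Liu. Flow straight and fast: learning to generate and transfer data with rectified flow. *ICLR*, 2023.

[18] K. Petrović et al. Global transport couplings for classifier-free guided flows. arXiv:2610.07555.

[19] J. Pitman, M. Yor. A decomposition of Bessel bridges. *Z. Wahrsch. Verw. Gebiete* 59, 1982.

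[20] A.-A. Pooladian et al. Multisample flow matching: straightening flows with minibatch couplings. *ICML*, 2023.

[21] A. Tong et al. Improving and generalizing flow-based generative models with minibatch optimal transport. *TMLR*, 2024.

[22] P. Tsimpos, D. Sharp, Y. Marzouk. One-shot generative flows: existence and obstructions. arXiv:2604.15439.

## A Setup and Notation

We write $\mathbb S$ for the symmetric $d\times d$ matrices and $\mathbb S_+$ for the positive semi-definite ones. The symbol $\mathbb E_{m,\Sigma}$ denotes expectation for an i.i.d. batch from $\mathcal N(m,\Sigma)$.

A fixed linear change of variables turns such a batch of size $k$ into its mean $\bar Y\sim\mathcal N(m,\Sigma/k)$ and $k-1$ orthonormal *contrasts*. The contrasts are i.i.d. $\mathcal N(0,\Sigma)$ and independent of $\bar Y$. If $g$ is integrable for all $(m,\Sigma)$, then $\mathbb E_{m,\Sigma}\,g$ is smooth in the parameters and can be differentiated under the integral, as in any exponential family.

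We use five published results.

**(F1) Löwner's representation** (see [14]). Every operator monotone $\psi:(0,\infty)\to(0,\infty)$ has the form

$$\psi(s)=\int_{[0,\infty]}\frac{(1+\lambda)s}{s+\lambda}\,\nu(d\lambda)$$

for a finite positive measure $\nu$. The functions $s/\psi(s)$ and $1/\psi(1/s)$ are again operator monotone. The square root is operator monotone.

**(F2) Non-central Wishart laws** [10, Theorem 1.3]. Put $\beta=(d-1)/2$. For every $\Omega\in\mathbb S_+$, there is a random $W\in\mathbb S_+$ with

$$\mathbb E e^{-\operatorname{tr}(UW)}=\det(I+U)^{-\beta}\exp\big(-\operatorname{tr}[U(I+U)^{-1}\Omega]\big),\qquad U\succeq0 .$$

**(F3) The Cayley–Gårding identity** [9]. Let $\partial$ be the matrix of operators $\partial_{ij}=\frac{1+\delta_{ij}}2\frac{\partial}{\partial\Sigma_{ij}}$ on $\mathbb S$. For $\Sigma\succ0$ and real $a$,

$$\det(\partial)(\det\Sigma)^a=a\big(a+\tfrac12\big)\cdots\big(a+\tfrac{d-1}2\big)(\det\Sigma)^{a-1}.$$

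**(F4) Superposition** [2, Theorem 8.2.1]. Suppose that a narrowly continuous curve of probability measures $\mu_t$ on a Euclidean space solves $\partial_t\mu_t+\nabla\cdot(b_t\mu_t)=0$ on a compact time interval. Suppose also that $b$ is Borel and $\iint|b_t|^2\,d\mu_t\,dt<\infty$. Then there is a random absolutely continuous solution of $\dot x_t=b_t(x_t)$ with marginals $\mu_t$.

**(F5) Interpolation** [12, Appendix A]. On a closed Euclidean ball, for integers $0\le i<j$,

$$\|h\|_{C^i}\le C\,\|h\|_{C^0}^{1-i/j}\,\|h\|_{C^j}^{i/j}.$$

Pairing with unit vectors extends this to Hilbert-valued functions.

## B Proofs for Section 2

Let $\mathcal L$ be the set of finite functions on $\{S\succ0\}$ of the form

$$G(S)=\int_{\mathbb S_+}e^{-\operatorname{tr}(SW)}\,\mu_G(dW),\qquad\mu_G\ge0.$$

The measure $\mu_G$ is unique, and $\mathcal L$ is stable under the shifts $S\mapsto S+\tau I$ with $\tau\ge0$.

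**Lemma B.1.** *The class $\mathcal L$ is closed under finite pointwise limits. Suppose that $G_z\in\mathcal L$ and that $G_z(S)$ is continuous in a Euclidean parameter $z$ for each $S$. Then $z\mapsto\mu_{G_z}$ is measurable, and every finite-valued positive mixture of the $G_z$ lies in $\mathcal L$.*

*Proof.* Let $G_j\to G$ pointwise, with $G_j\in\mathcal L$ and $G$ finite. The measures $\mu_{G_j}$ are bounded on compact sets, and

$$\int_{\operatorname{tr}W>R}e^{-\operatorname{tr}(SW)}\,\mu_{G_j}(dW)\le e^{-R\lambda_{\min}(S)/2}\,G_j(S/2).$$

So every vague limit point has Laplace transform $G$. Thus $G\in\mathcal L$, and by uniqueness $e^{-\operatorname{tr}W}\mu_{G_j}\to e^{-\operatorname{tr}W}\mu_G$ weakly. In particular, $z\mapsto e^{-\operatorname{tr}W}\mu_{G_z}$ is weakly continuous and hence measurable. Tonelli's theorem gives the last claim. ∎

**Lemma B.2.** *For $0=\lambda_0<\lambda_1<\dots<\lambda_N$ and $\Omega_0,\dots,\Omega_N\in\mathbb S_+$, the function*

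$$G(S)=(\det S)^{-\beta}\exp\Big(\sum_{j=0}^N\operatorname{tr}\big[\Omega_j(S+\lambda_jI)^{-1}\big]\Big)$$

*belongs to $\mathcal L$.*

The exponent $\beta=(d-1)/2$ does not depend on $N$. The proof iterates the transition formula of the Wishart process [7], in the spirit of the squared Bessel computations of [19].

*Proof.* Put $\Phi_\Omega(S)=(\det S)^{-\beta}e^{\operatorname{tr}(\Omega S^{-1})}$. Taking $U=S-I$ in (F2) represents $\Phi_\Omega$ as the Laplace transform of a positive measure on the region $S\succeq I$. A one-variable Laplace transform of a positive measure converges up to its first real singularity. Applying this along the lines $S+\tau I$ extends the representation to all $S\succ0$. So $\Phi_\Omega\in\mathcal L$, which is the case $N=0$.

For $N\ge1$, set $\tau=\lambda_1$ and $S'=S+\tau I$. Define

$$R=\tau I-\tau^2(S')^{-1}=\tau S(S')^{-1}\succ0 .$$

Since $R^{-1}=\tau^{-1}I+S^{-1}$, we have $\Phi_{\Omega_0}(S)=c\,(\det S')^{-\beta}\Phi_{\Omega_0}(R)$ with $c=\tau^{d\beta}e^{-\operatorname{tr}\Omega_0/\tau}$. Inserting the Laplace representation of $\Phi_{\Omega_0}(R)$ gives

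$$\Phi_{\Omega_0}(S)=c\int\Phi_{\tau^2W}(S')\,e^{-\tau\operatorname{tr}W}\,\mu_{\Phi_{\Omega_0}}(dW).$$

Therefore $G(S)$ is a positive mixture, over $W\in\mathbb S_+$, of the functions

$$(\det S')^{-\beta}\exp\Big(\operatorname{tr}\big[(\tau^2W+\Omega_1)(S')^{-1}\big]+\sum_{j=2}^N\operatorname{tr}\big[\Omega_j(S'+(\lambda_j-\tau)I)^{-1}\big]\Big).$$

As functions of $S'$, these have the stated form with $N-1$ in place of $N$. By induction and stability under shifts, they lie in $\mathcal L$ as functions of $S$. They are continuous in $W$, so Lemma B.1 applies. ∎

**Proof of Proposition 2.3.** Because $\prod_j\psi_j(s)=s$, the desired density of $z=(z_1,\dots,z_r)$ is

$$p_S(z)=(2\pi)^{-dr/2}(\det S)^{1/2}\exp\Big(-\frac12\sum_jz_j^\top\psi_j(S)z_j\Big).$$

Approximate the measure in (F1) weakly by finitely supported measures on $(0,\infty)$. This shows that each $\psi_j$ is a pointwise limit of finite sums

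$$\sum_l a_l\Big(1-\frac{\lambda_l}{s+\lambda_l}\Big),\qquad a_l\ge0,\quad\lambda_l>0.$$

Hence $(\det S)^{-d/2}p_S(z)$ is a pointwise limit of positive multiples of the functions in Lemma B.2. By Lemma B.1, there is a measurable family of positive measures $\mu_z$ with

$$p_S(z)=(\det S)^{d/2}\int e^{-\operatorname{tr}(SW)}\,\mu_z(dW).$$

Define probability measures

$$\pi^S(dW,dz)=(\det S)^{d/2}e^{-\operatorname{tr}(SW)}\,\mu_z(dW)\,dz. \tag{4}$$

The $z$-marginal of $\pi^S$ has density $p_S$. Its $W$-marginal has Laplace transform $U\mapsto(\det S/\det(S+U))^{d/2}$. This is the law of $W=\frac12\sum_{i=1}^dY_iY_i^\top$ for i.i.d. $Y_i\sim\mathcal N(0,S^{-1})$.

The density of $\pi^S$ with respect to $\pi^I$ depends only on $W$. So the conditional law of $z$ given $W$ under $\pi^I$ is also its conditional law under every $\pi^S$. The required kernel computes $W$ from the samples and draws $z$ from this conditional law. ∎

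**Lemma B.3.** *Suppose that $\operatorname{tr}f(\Sigma)$ has an unbiased estimator, valid for all parameter values, based either on $k\le d-1$ samples of $\mathcal N(0,\Sigma)$ or on $k\le d$ samples of $\mathcal N(m,\Sigma)$. Then $f$ is a polynomial of degree less than $d$.*

*Proof.* Consider the second case. Let $p$ be the joint density of the mean and the contrasts $y_1,\dots,y_{k-1}$. The heat equation gives

$$\Big(\partial_{ij}-\frac1{2k}\partial_{m_i}\partial_{m_j}\Big)p=\frac12\sum_{l=1}^{k-1}\partial_{y_{l,i}}\partial_{y_{l,j}}\,p .$$

All these operators commute. The matrix of operators on the right is a sum of fewer than $d$ rank-one matrices, so its determinant is zero. Thus $\det(\partial-\frac1{2k}\nabla_m\nabla_m^\top)$ annihilates $p$, and hence the expectation of the estimator. This expectation does not depend on $m$, so

$$\det(\partial)\operatorname{tr}f(\Sigma)=0 .$$

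In the first case, the same argument applies with the samples as contrasts and no derivatives in $m$.

The function $f(\lambda)=d^{-1}\operatorname{tr}f(\lambda I)$ is smooth. The degree-$d$ Taylor term of $\operatorname{tr}f(\lambda I+H)$ is $f^{(d)}(\lambda)\operatorname{tr}(H^d)/d!$. Therefore the value of $\det(\partial)\operatorname{tr}f$ at $\lambda I$ is $c_df^{(d)}(\lambda)$, for a constant $c_d$ independent of $f$. Differentiating (F3) at $a=0$ gives $\det(\partial)\log\det\Sigma\ne0$, so the choice $f=\log$ shows that $c_d\ne0$. We conclude that $f^{(d)}\equiv0$. ∎

**Proof of Theorem 2.2.** Suppose that $f$ is operator monotone. Apply Proposition 2.3 to $\psi_1(s)=1/f(1/s)$ and $\psi_2(s)=s/\psi_1(s)$, which is allowed by (F1). The first output has law $\mathcal N(0,f(\Sigma))$.

Conversely, suppose that a $k$-sample factory exists in dimension $d$, and let $\Sigma\preceq\Sigma'$. With $C=(\det\Sigma'/\det\Sigma)^{k/2}$, we have $\mathcal N(0,\Sigma)^{\otimes k}\le C\,\mathcal N(0,\Sigma')^{\otimes k}$ as measures. Markov kernels preserve this inequality, so

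$$\mathcal N(0,f(\Sigma))\le C\,\mathcal N(0,f(\Sigma')).$$

The ratio of these two densities is bounded only if $f(\Sigma)\preceq f(\Sigma')$. Factories in every dimension therefore force operator monotonicity.

Finally, suppose that a factory with output $Z$ uses $k<d$ samples. Then $\mathbb E[|Z|^2\mid Y_1,\dots,Y_k]$ is unbiased for $\operatorname{tr}f(\Sigma)$, so $f$ is a polynomial by Lemma B.3. By (F1) it grows at most linearly, so it is affine. ∎

## C Proofs for Section 3

Put $\Sigma_t=((1-t)I+t\Sigma^{1/2})^2$. Both constructions will have the velocity

$$v_t(x)=m+\tfrac12\dot\Sigma_t\Sigma_t^{-1}(x-tm)=m+(\Sigma^{1/2}-I)\Sigma_t^{-1/2}(x-tm). \tag{5}$$

For each target, this field is Lipschitz uniformly on $[0,1]$. Substitution shows that its flow is $\phi_t(x)=(1-t)x+t(m+\Sigma^{1/2}x)$.

**Proof of Theorem 3.1.** Apply the factory for the square root to the $d$ contrasts of $Y_2,\dots,Y_{d+2}$. Its output $Z\sim\mathcal N(0,\Sigma^{1/2})$ is independent of $X_1:=Y_1$. Draw $X_0\sim P_0$ independently and define the path by (2).

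As computed in [22], the pair $(X_t,\dot X_t)$ is Gaussian with means $(tm,m)$, with $\operatorname{Cov}(X_t)=\Sigma_t$ and $\operatorname{Cov}(\dot X_t,X_t)=\frac12\dot\Sigma_t$. Gaussian conditioning gives (5). The path has length at most $|X_0|+|X_1|+\sqrt2\,|Z|$, so the interpolant is closed and tame. ∎

**Proof of Theorem 3.2.** Let $\rho=(d+1)^{-1/2}$ and $c_\pm=1\pm\rho>0$. The batch has mean $\bar Y\sim\mathcal N(m,\rho^2\Sigma)$. Let $W$ be half the sum of the outer products of its $d$ contrasts, so that $W$ is independent of $\bar Y$. Write $S=\Sigma^{-1}$.

*Step 1: A position and a velocity at each time.* For $0\le t<1$, define

$$f_t(\lambda)=\prod_\pm\big(1-t+tc_\pm\sqrt\lambda\big)=(1-t)^2+2t(1-t)\sqrt\lambda+t^2(1-\rho^2)\lambda .$$

This function is operator monotone, and $f_t(\Sigma)=\Sigma_t-t^2\rho^2\Sigma$. The three functions

$$\psi_0(s)=\frac1{f_t(1/s)},\qquad\psi_\pm(s)=tc_\pm+(1-t)\sqrt s$$

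are positive and operator monotone, and their product is $s$.

Let $\pi_t^S$ be the resulting law (4) of $(W,\zeta,Z_+,Z_-)$. It is measurable in $t$ by Lemma B.1. Under this law, $\zeta,Z_+,Z_-$ are independent centered Gaussians, with

$$\operatorname{Cov}(\zeta)=f_t(\Sigma),\qquad\operatorname{Cov}(Z_\pm)=\Sigma^{1/2}\big((1-t)I+tc_\pm\Sigma^{1/2}\big)^{-1}.$$

Define, without reference to $\Sigma$,

$$V=\frac1{2(1-t)}\sum_\pm\big(c_\pm Z_\pm Z_\pm^\top-I\big)\zeta .$$

Then

$$\mathbb E_{\pi_t^S}[V\mid\zeta]=\frac12\sum_\pm(c_\pm\Sigma^{1/2}-I)\big((1-t)I+tc_\pm\Sigma^{1/2}\big)^{-1}\zeta=\tfrac12\dot f_t(\Sigma)f_t(\Sigma)^{-1}\zeta . \tag{6}$$

Since $\operatorname{Cov}(Z_\pm)\preceq\Sigma^{1/2}/(1-t)$, the second moment of $V$ is bounded by a polynomial in $\|\Sigma\|$, uniformly for $t\le\tau<1$.

*Step 2: The continuity equation holds given $W$.* The linear field in (6) has flow $z\mapsto f_t(\Sigma)^{1/2}z$, so it generates the marginals of $\zeta$. Hence, for $\varphi\in C_c^\infty(\mathbb R^d)$ and $0\le t_1<t_2<1$,

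$$\mathbb E_{\pi^S_{t_2}}\varphi(\zeta)-\mathbb E_{\pi^S_{t_1}}\varphi(\zeta)=\int_{t_1}^{t_2}\mathbb E_{\pi_t^S}[\nabla\varphi(\zeta)\cdot V]\,dt .$$

By (4), we have $\pi^S_t=(\det S)^{d/2}e^{-\operatorname{tr}((S-I)W)}\pi_t^I$. As $S$ ranges over $S\succeq I$, the last display says that a finite signed measure in $W$ has zero Laplace transform. That measure therefore vanishes. So the same identity holds under $\pi^I_t$ with any bounded Borel factor $g(W)$ inserted.

Let $b_t(W,\zeta)$ be a jointly Borel version of $\mathbb E_{\pi_t^I}[V\mid W,\zeta]$. Every test function on $\mathbb S\times\mathbb R^d$ is a $C^1$ limit of sums of products $g(W)\varphi(\zeta)$. Thus the laws of $(W,\zeta)$ under $\pi_t^I$ solve the continuity equation with field $(0,b_t)$. The integrated identity also shows that this curve of probability measures is narrowly continuous. By Jensen's inequality, the field is square integrable on each $[0,\tau]$.

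*Step 3: Paths.* Apply (F4) on each interval $[1-2^{-j},1-2^{-j-1}]$, and glue the path laws along their common endpoint marginals. We obtain a process $(W,\zeta_t)_{t<1}$ with constant first component and $\dot\zeta_t=b_t(W,\zeta_t)$. Let $K(W,\cdot)$ be the conditional law of $\zeta_\bullet$ given $W$. Our interpolant is

$$X_t=t\bar Y+\zeta_t,\qquad\zeta_\bullet\sim K(W,\cdot).$$

Passing from covariance $I$ to covariance $\Sigma$ only reweights $W$. So $(W,\zeta_t)$ has the law of $(W,\zeta)$ under $\pi_t^S$, and $b_t$ is still the conditional mean of $V$. By (6), for almost every $t$,

$$\mathbb E[\dot X_t\mid\bar Y,\zeta_t]=\bar Y+\tfrac12\dot f_t(\Sigma)f_t(\Sigma)^{-1}\zeta_t .$$

The right side is jointly Gaussian with $X_t\sim\mathcal N(tm,\Sigma_t)$. Its mean is $m$, and its covariance with $X_t$ is $t\rho^2\Sigma+\frac12\dot f_t(\Sigma)=\frac12\dot\Sigma_t$. Conditioning on $X_t$ gives (5). The moment bound on $V$ gives the length condition and tameness.

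Finally, $\zeta$ has law $\mathcal N(0,I)$ under every $\pi_0^S$. Uniqueness of Laplace transforms shows that $X_0=\zeta_0$ is independent of $W$. Since $\zeta_\bullet$ is drawn from the batch only through $W$, the variable $X_0$ is independent of the batch. ∎

## D Proofs for Section 4

**Proof of Theorem 4.1.** In case 1, (3) gives

$$4\,\mathbb E|X_{1/2}|^2=|m|^2+d+2\operatorname{tr}\Sigma^{1/2}+\operatorname{tr}\Sigma .$$

So $\frac12\big(4\,\mathbb E[|X_{1/2}|^2\mid Y_1,\dots,Y_k]-|Y_1|^2-d\big)$ is unbiased for $\operatorname{tr}\Sigma^{1/2}$. Lemma B.3 gives $k\ge d+1$.

In case 2, the variable $Z=\sqrt2\,(X_{1/2}-\frac12X_0-\frac12X_1)$ has law $\mathcal N(0,\Sigma^{1/2})$ and is independent of $Y_1=X_1$. Put $g=\mathbb E[|Z|^2\mid Y_1,\dots,Y_k]$. For each $(m,\Sigma)$ and almost every $y$,

$$\mathbb E_{m,\Sigma}\,g(y,Y_2,\dots,Y_k)=\operatorname{tr}\Sigma^{1/2}.$$

Fix one $y$ for which this holds on a countable dense set of parameters. A Gaussian density is dominated by a multiple of any Gaussian density with strictly larger covariance. So the left side is finite and continuous for all parameters, and the identity holds everywhere. Lemma B.3 gives $k-1\ge d+1$. ∎

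**Proof of Theorem 4.2.** In view of Theorem 3.2, only the lower bound remains. Suppose that a tame, universal interpolant exists with $k\le d$. By adding unused samples, we may assume $k=d$.

Put $n=d-1$. When $d=1$, matrices with $n$ columns are empty and empty determinants equal $1$. All covariances below satisfy $\Sigma\preceq17I$. We write $a\lesssim b$ if $a\le C(1+|m|)^pb$, where $C,p$ depend only on $d$, the tameness constants and the order of differentiation.

Let $\gamma$ be the density of $P_0$ and let $\mathcal H=L^2(\mathbb R^d,dx)$. Define

$$u(m,\Sigma)=\gamma\,(T_{m,\Sigma}-m)\in\mathcal H^d .$$

There is $\kappa=\kappa(d)>0$ such that, for all $\theta\in\mathbb R^d$,

$$\kappa\sqrt{\theta^\top\Sigma\theta}\le\|\theta^\top u(m,\Sigma)\|\le\sqrt{\theta^\top\Sigma\theta}. \tag{7}$$

Indeed, the squared norm equals $\theta^\top\Sigma\theta\cdot\mathbb E[\gamma(X_0)N^2]$ for some standard normal variable $N$. The upper bound follows from $\gamma\le1$. For the lower bound, choose $a>0$ so that each of the events $\{\gamma(X_0)\ge a\}$ and $\{N^2\ge a\}$ has probability at least $3/4$.

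*Step 1: Approximation by batch expectations.* We claim that for $0<r\le\frac12$ there is an $\mathcal H^d$-valued function $g_r$ of the batch such that

$$\|\mathbb E_{m,\Sigma}\,g_r-u(m,\Sigma)\|\lesssim r,\qquad\mathbb E_{m,\Sigma}\|g_r\|\lesssim r^{-d-2}. \tag{8}$$

Let $\varphi_r$ be a standard mollifier of radius $r$ and put $\tau=r^{2+d/2}$. Set

$$g_r=\mathbb E\Big[\frac1\tau\int_0^\tau\varphi_r(\cdot-X_t)\dot X_t\,dt\;\Big|\;Y_1,\dots,Y_k\Big]+\gamma\,(\mathrm{id}-Y_1).$$

The conditional expectation is computed from the kernel, so it does not depend on $(m,\Sigma)$. Tameness and $\|\varphi_r\|_2=Cr^{-d/2}$ give the second bound in (8).

Write $V=T_{m,\Sigma}-\mathrm{id}$, and note that $\mathbb E|V(X_0)|^2\lesssim1$. By (3), for almost every $t$,

$$\mathbb E[\varphi_r(\cdot-X_t)\dot X_t]=\mathbb E\big[\varphi_r(\cdot-X_0-tV(X_0))\,V(X_0)\big].$$

For $t\le\tau$, this differs from $\varphi_r*(\gamma V)$ by at most $\tau\|\nabla\varphi_r\|_2\,\mathbb E|V(X_0)|^2\lesssim r$. Moreover,

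$$\|\varphi_r*(\gamma V)-\gamma V\|\le r\,\|\nabla(\gamma V)\|_2\lesssim r,$$

by the Lipschitz bound in the definition of tameness. Since $\gamma V+\gamma(\mathrm{id}-m)=u$, this proves (8). In particular, $u$ is continuous, as a locally uniform limit of continuous functions.

*Step 2: A representation by hyperplanes.* Fix $m$, a number $0<\delta\le1$, and a matrix $L\in\mathbb R^{d\times n}$ with $\|L\|\le2$. Let $\mathcal B$ be the ball $|\mu|^2+\|S-I_n\|_F^2\le\frac14$, where $\mu\in\mathbb R^n$ and $S$ is symmetric. On $\mathcal B$, define

$$h(\mu,S)=u\big(m+L\mu,\ LS^{-1}L^\top+\delta^2I\big).$$

Define $h_r$ in the same way, with $\mathbb E g_r$ in place of $u$. Let $g_r^\delta$ be the convolution of $g_r$ with $\mathcal N(0,\delta^2I)$ in every argument, and let $p_{\mu,S}$ be the density of $\mathcal N(\mu,S^{-1})^{\otimes k}$. Then

$$h_r(\mu,S)=\int g_r^\delta(m+L\xi_1,\dots,m+L\xi_k)\,p_{\mu,S}(\xi)\,d\xi. \tag{9}$$

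On $\mathcal B$, each derivative of $p_{\mu,S}$ in $(\mu,S)$ is bounded by a constant multiple of $p_{0,I/4}$. So (8) gives $\|h_r\|_{C^j}\lesssim r^{-d-2}$ for every $j$, and also $\|h_r-h\|_{C^0}\lesssim r$. By (F5) with $i=4d$ and $j=8d(d+3)$, we get $\|h_r-h_{r/2}\|_{C^{4d}}\lesssim r^{1/2}$. Summing over dyadic scales shows that $h\in C^{4d}$ and that, uniformly in $L$ and $\delta$,

$$\|h\|_{C^{4d}}\lesssim1,\qquad\|h_r-h\|_{C^{4d}}\lesssim r^{1/2}. \tag{10}$$

Let $G$ be the $n\times n$ matrix of contrasts of $\xi$. Then $(\det G)^2=\det(\sum_i\xi_i\xi_i^\top-k\bar\xi\bar\xi^\top)$ is a polynomial of degree at most $2d$ in the sufficient statistics of the family $p_{\mu,S}$. Differentiating the unnormalized density in its natural parameters multiplies it by these statistics. Hence there is a fixed linear combination $D$ of derivatives at $(0,I_n)$, of orders at most $2d$, such that

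$$Dp_{\mu,S}(\xi)=\frac{(\det G)^2}{n!}\,p_{0,I}(\xi)=:\tilde p(\xi).$$

The function $\tilde p$ is a probability density. Under it, $\bar\xi\sim\mathcal N(0,I_n/k)$ is independent of $G$. The matrix $G^\top G$ is standard Wishart with $n+2$ degrees of freedom, because multiplying a Wishart density by the determinant adds two degrees of freedom.

Draw $\xi\sim\tilde p$ and, independently, a uniformly distributed $(n+2)\times n$ matrix $Q$ with orthonormal columns. The matrix $QG$ is left orthogonally invariant, and its Gram matrix is Wishart with $n+2$ degrees of freedom. Its entries are therefore i.i.d. standard normal.

Let $B$ consist of the first $d=n+1$ rows of $Q$, so that $\|B\|\le1$. Given $B$, draw $\eta\sim\mathcal N(0,(I_d-BB^\top)/k)$ independently of $\xi$. The batch $(\eta+B\xi_i)_{i\le k}$ has standard Gaussian contrasts $BG$. Its mean $\eta+B\bar\xi$ has law $\mathcal N(0,I_d/k)$ conditionally on $(B,G)$. It is therefore an i.i.d. batch from $\mathcal N(0,I_d)$.

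Define $w_\delta(m,L)=Dh$, and let $A$ be a $d\times d$ matrix with $\|A\|\le2$. Apply $D$ to (9) with $(m,L)$ replaced by $(m+A\eta,AB)$, and average over $(B,\eta)$. By the previous paragraph, the result is $\mathbb E_{m,AA^\top+\delta^2I}\,g_r$. Letting $r\to0$ and using (8) and (10), we obtain

$$u(m,AA^\top+\delta^2I)=\mathbb E\,w_\delta(m+A\eta,\,AB). \tag{11}$$

*Step 3: Each contribution is almost tangent.* For a unit vector $\theta$, (7) gives $\|\theta^\top h\|_{C^0}\lesssim|L^\top\theta|+\delta$. Combining this with (10) and (F5), for $i=2d$ and $j=4d$, yields

$$\|\theta^\top w_\delta(m,L)\|\lesssim(|L^\top\theta|+\delta)^{1/2}.$$

Put $c_\delta=(L^\top L+\delta^2I)^{-1}L^\top w_\delta\in\mathcal H^n$. Along a singular direction of $L$ with singular value $s\ge0$, the component of $c_\delta$ is that of $w_\delta$ multiplied by $s/(s^2+\delta^2)$. For $w_\delta-Lc_\delta$, the multiplier is $\delta^2/(s^2+\delta^2)$. Therefore

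$$\|c_\delta(m,L)\|\lesssim s_{\min}(L)^{-1/2},\qquad\|w_\delta(m,L)-Lc_\delta(m,L)\|\lesssim\delta^{1/2}, \tag{12}$$

where $s_{\min}(L)$ is the smallest of the $n$ singular values of $L$.

*Step 4: Contradiction for thin targets.* Let $y=(b,z)\in\mathbb R^n\times\mathbb R$ parametrize the hyperplane $x_d=z+b^\top x'$, and let $\mathcal Y=\{|y|\le\frac12\}$. For $y\in\mathcal Y$ and $0<\sigma\le\frac12$, set

$$m=\begin{pmatrix}0\\z\end{pmatrix},\qquad A=\begin{pmatrix}I_n&0\\b^\top&\sigma\end{pmatrix},\qquad\theta=\begin{pmatrix}-b\\1\end{pmatrix}.$$

Then $\|A\|\le2$ and $\theta^\top A=(0,\sigma)$. By (7),

$$\|\sigma^{-1}\theta^\top u(m,AA^\top)\|\ge\kappa . \tag{13}$$

Write $B'$ for the first $n$ rows of $B$, write $q^\top$ for its last row, and split $\eta=(\eta',\eta_d)$. The matrix $B'G$ is a standard Gaussian square matrix, whose absolute determinant is a product of independent chi variables. So $\mathbb E|\det(B'G)|^{-1/2}<\infty$, and by independence $\mathbb E|\det B'|^{-1/2}<\infty$. In particular, $B'$ is invertible almost surely. Put

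$$\omega=(B',\eta'),\qquad\Delta=\big((B')^{-\top}q,\ \ \eta_d-q^\top(B')^{-1}\eta'\big)\in\mathbb R^n\times\mathbb R .$$

For arbitrary $y=(b,z)\in\mathbb R^d$, define

$$F_\delta(\omega,y)=c_\delta\left(\begin{pmatrix}\eta'\\z+b^\top\eta'\end{pmatrix},\begin{pmatrix}B'\\b^\top B'\end{pmatrix}\right),$$

with the value $0$ if the second argument has norm greater than $2$. Substitution shows that

$$c_\delta(m+A\eta,AB)=F_\delta(\omega,y+\sigma\Delta).$$

Since $\theta^\top AB=\sigma q^\top$, equations (11) and (12) give, uniformly in $y\in\mathcal Y$,

$$\sigma^{-1}\theta^\top u(m,AA^\top+\delta^2I)=\mathbb E\big[q^\top F_\delta(\omega,y+\sigma\Delta)\big]+O(\delta^{1/2}/\sigma). \tag{14}$$

Adding a row cannot decrease $s_{\min}$, and $s_{\min}(B')\ge|\det B'|$ because $\|B'\|\le1$. So (12) implies, for all $\delta$,

$$\|F_\delta(\omega,y)\|\le M(\omega,y):=C\,|\det B'|^{-1/2}\big(1+|\eta'|+|z+b^\top\eta'|\big)^p .$$

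Replacing $y$ by $y+\sigma\Delta$ adds $\sigma\eta_d$ to $z+b^\top\eta'$. Hence, for $y\in\mathcal Y$ and $0\le\sigma\le\frac12$,

$$M(\omega,y+\sigma\Delta)\le C'\,|\det B'|^{-1/2}(1+|\eta|)^p . \tag{15}$$

The right side has finite expectation, since the conditional moments of $\eta$ given $B$ are bounded.

The functions $F_\delta/M$ lie in the unit ball of $L^\infty(\mathbb P(d\omega)\,dy;\mathcal H^n)$, which is the dual of a separable $L^1$ space. Along a sequence $\delta\to0$, they converge weakly-$*$ to some $F/M$ with $\|F\|\le M$.

Fix $\sigma$ and pair (14) with a bounded measurable function $\chi:\mathcal Y\to\mathcal H$, extended by zero. After translating $y$, the expectation in (14) becomes the pairing of $F_\delta/M$ with

$$M(\omega,y)\,\mathbb E[q\,\chi(y-\sigma\Delta)\mid\omega].$$

This function lies in $L^1$ by (15). We can therefore pass to the limit, using the continuity of $u$ on the left side. For each $\sigma$ and almost every $y\in\mathcal Y$, we obtain

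$$\sigma^{-1}\theta^\top u(m,AA^\top)=\mathbb E\big[q^\top F(\omega,y+\sigma\Delta)\big].$$

Reflection in the last coordinate preserves the law of $(B,\eta)$, fixes $\omega$, and changes the sign of $q$. Thus $\mathbb E[q^\top F(\omega,y)]=0$ for almost every $y\in\mathcal Y$. Subtract this from the last display, and use $|q|\le1$ and (13):

$$\kappa\,|\mathcal Y|\le\mathbb E\int_{\mathcal Y}\big\|F(\omega,y+\sigma\Delta)-F(\omega,y)\big\|\,dy .$$

For almost every $\omega$, the function $F(\omega,\cdot)$ is locally integrable. Translations are continuous in $L^1_{\mathrm{loc}}$, so the inner integral tends to zero as $\sigma\to0$. By (15) and dominated convergence, so does its expectation. This contradicts $\kappa>0$. ∎
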